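\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\def\mR{\mathbb{R}}
\def\mQ{\mathbb{Q}}
\def\mF{\mathbb{F}}
\def\mK{\mathbb{K}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\title{Localization of Radiation Sources in an Unknown Medium with $N+3$ Uncalibrated Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of radiation sources when the source intensities, the attenuating medium, the sensor responses and the sensor positions are all unknown. The data are unlabeled mean counts from sources that occur one at a time and range over a set of positive volume in $\mR^N$, $N\in\{2,3\}$. It is shown that, for a generic smooth medium, any $N+3$ sensors in general position determine the source positions, the attenuation there and their own positions, up to a similarity. It is further shown that this fails with $N+2$ sensors, even calibrated ones at known positions. For every positive smooth medium, 24 generically placed sensors at known positions suffice in the plane, and 100 in space. Joint maximum likelihood localization from Poisson counts is consequently consistent.
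\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{arlier} work has established that $N+1$ sensors in $\mR^N$ localize a radiation source in their open convex hull \cite{BDBM}. Baidoo-Williams \cite{BW} found that no further sensor is needed when the source intensity is unknown. Both results take the rest of the physics as given: the sensors are identical, their positions are known, and one known attenuation coefficient holds on every path. Here all three requirements are removed, and the attenuation becomes an unknown function of position. A single reading then says nothing about where its source was. We show that the readings of many sources, taken together, do determine their positions, and that the cost is exactly two more sensors.

The question is a practical one. In a cargo yard, every line of sight crosses different material. In radioactive particle tracking, a tracer wanders through an opaque vessel, and its position is computed from a count model that must first be calibrated \cite{Mir}. One would like the counts themselves to do the calibration.

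Attenuation has been fitted numerically together with a point source, using a model of the scene \cite{Ban}. The closest uniqueness theorems use much richer data. The identification problem of emission tomography \cite{Nat,Ste,HR} assumes collimated measurements along a continuum of lines. The recovery of a metric from unknown interior sources \cite{LS,HILS} uses unlabeled data known up to one constant per source, as we do, but assumes a continuum of receivers. We know of no earlier theorem that recovers an unknown attenuation function and unknown source positions from finitely many counters.

This paper makes four contributions.
\begin{enumerate}
\item In a generic medium, $N+3$ uncalibrated sensors determine the scene up to a similarity (Theorem \ref{main}). Competing explanations of the data need not be generic, nor close to the truth. There is no convex hull condition.
\item The number $N+3$ cannot be lowered (Theorem \ref{lower}).
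\item A fixed number of sensors at known positions serves for all positive smooth media at once (Theorem \ref{all}).
\item Maximum likelihood localization is consistent without any source at a known position (Theorem \ref{ml}).
\end{enumerate}

Several tools are borrowed. The count of independent derivatives in Lemma \ref{count} is standard in differential algebra \cite{Kol}. The polynomials in (\ref{PQ}) also arise from the star transform \cite{ZSM,AL}, and the quartics in Lemma \ref{pencil} are those of L\"uroth \cite{Lur}. The final parameter count in Lemma \ref{bracket} follows an idea of Sontag \cite{Son}.

Section \ref{sps} states the problem. Section \ref{scost} introduces the profit function and describes its maximizers. Section \ref{smain} proves the results, Section \ref{sex} gives examples, and Section \ref{scon} concludes.

\section{Problem Statement}\label{sps}
Let $N\in\{2,3\}$, and place sensors at distinct points $x_1,\dots,x_n\in\mR^N$. For a source position $y$, write
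\[
d_i=\|y-x_i\|,\qquad \theta_i=(y-x_i)/d_i .
\]
A source of intensity $A>0$ at $y$ produces at sensor $i$ the mean count rate
\begin{equation}\label{model}
A\,\frac{g_i(\theta_i)}{d_i^2}\exp\Big(-\int_{[x_i,y]}\alpha\Big)=Ae^{-u_i(y)} .
\end{equation}
Here $\alpha$ is the attenuation field and $g_i>0$ is the angular response of the sensor. The model of \cite{BW} has $g_i=1$ and constant $\alpha$. Differentiation along the line of sight gives
\begin{equation}\label{transport}
\theta_i\cdot\nabla u_i=\alpha+2/d_i,\qquad i=1,\dots,n .
\end{equation}
Our uniqueness results use only (\ref{transport}). A \emph{scene} consists of the sensor positions, a source region $\Omega$, and functions $\alpha,u_1,\dots,u_n$ subject to the following assumption.

\begin{assumption}\label{asm}
The set $\Omega\subset\mR^N$ is open and contains no sensor. The functions $\alpha,u_i$ are $C^\infty$ on $\Omega$ and obey (\ref{transport}).
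\end{assumption}

Obstacles between $\Omega$ and the sensors are absorbed in the $u_i$. The next two assumptions will be made of the true scene only.

\begin{assumption}\label{apos}
There are $n=N+3$ sensors, and no $N+1$ of them lie on a hyperplane.
\end{assumption}

\begin{assumption}\label{agen}
The medium is \emph{generic}: no nonzero polynomial with rational coefficients in $\alpha$ and its partial derivatives vanishes on a subset of $\Omega$ of positive volume.
\end{assumption}

\begin{remark}
There are countably many such polynomials. So Assumption \ref{agen} says that, at almost every $y$, the numbers $\partial^\beta\alpha(y)$, $|\beta|\ge0$, are algebraically independent over $\mQ$. Section \ref{sex} shows that this holds for a residual set of media, and almost surely for nondegenerate random media. Homogeneous media are not generic. They are covered by Theorem \ref{all}.
\end{remark}

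Primes denote a second scene with the same number of sensors. A point $y\in\Omega$ \emph{matches} $z\in\Omega'$ if
\begin{equation}\label{match}
u_i'(z)-u_i(y)\ \text{ does not depend on } i .
\end{equation}
This means that sources at $y$ and $z$, with suitable intensities, give the same mean counts. Any scene can be moved by a similarity $S$, that is, an isometry followed by a dilation of some ratio $\rho>0$. If $\alpha$ is also divided by $\rho$, then every $y$ matches $Sy$.

\begin{problem}\label{prob}
How many sensors ensure that, outside a set of zero volume, all matches arise from a similarity?
\end{problem}

\section{The profit function and its maximizers}\label{scost}
Suppose $M$ sources, at positions $y_j$ with intensities $A_j$, are each observed alone for a time $\tau$. They may be successive positions of one source. The counts $s_{ij}$ are independent Poisson variables with means $\tau\lambda_{ij}$, where
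\[
\lambda_{ij}=A_je^{-u_i(y_j)}+w_i
\]
and $w_i\ge0$ is a known background rate. The profit function is the log-likelihood without its constant term,
\begin{equation}\label{profit}
J=\sum_{j=1}^M\sum_{i=1}^n\big(s_{ij}\log\lambda_{ij}-\tau\lambda_{ij}\big).
\end{equation}
It is maximized over the positions, the intensities and the scene. When the counts equal their means, a candidate is a maximizer exactly when it reproduces every $\lambda_{ij}$. Each true position then matches its estimate. The two lemmas below turn matches into differential equations.

\begin{lemma}\label{charts}
Suppose the vectors $\nabla u_i(y)$ affinely span $\mR^N$ for almost every $y\in\Omega$. Then there are countably many \emph{charts} $(U,\phi,a)$, with $U\subset\Omega$ open, $\phi$ a diffeomorphism from $U$ onto an open subset of $\Omega'$, and $a\in C^\infty(U)$, having the following property. For almost every $y$, each match $z$ of $y$ equals $\phi(y)$ in some chart, and
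\begin{equation}\label{chart}
u_i'(\phi(y))=u_i(y)+a(y),\qquad i=1,\dots,n .
\end{equation}
\end{lemma}
\begin{proof}
Cover almost all of $\Omega$ by countably many balls $B$ on which some $N$ of the differences $u_i-u_n$ form a diffeomorphism $h$. Let $h'$ be formed from the same differences in the second scene. A match has $h'(z)=h(y)$. By Sard's theorem, $h(y)$ is a regular value of $h'$ for almost every $y\in B$. Cover the regular points of $h'$ by countably many balls $B'$ on which it is a diffeomorphism. Take $\phi=(h'|_{B'})^{-1}\circ h$ where this is defined, and $a=u_n'\circ\phi-u_n$.
\end{proof}

Equation (\ref{chart}) need not hold on an open set, so we need a way to differentiate it. Let $\mathcal R$ be the ring of functions generated over $\mQ$ by the coordinates of $y$ and of the $x_i$, the functions $\alpha,u_i,d_i,1/d_i$, and all their partial derivatives. When a chart is given, we also include $\phi$, $a$, $1/\det D\phi$, the corresponding functions of the second scene composed with $\phi$, and all derivatives of these.

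A function is \emph{flat} at $y_0$ if its Taylor series there is zero. Call $y_0$ \emph{good} if every member of $\mathcal R$ that vanishes at $y_0$ is flat at $y_0$.

\begin{lemma}\label{good}
Almost every point is good. Under Assumption \ref{apos}, almost every point also satisfies:

(D) any $N$ of the $\theta_i$ are linearly independent, each has a nonzero first coordinate, and no nonzero quadratic form vanishes on all of them.
\end{lemma}
\begin{proof}
The ring $\mathcal R$ is countable and closed under differentiation. For $f\in\mathcal R$, the set $\{f=0,\ \nabla f\ne0\}$ is a hypersurface. By induction on the order of the derivative, every point outside these null sets is good.

The first two conditions in (D) exclude finitely many hyperplanes. For $N=2$ the first implies the third. For $N=3$ the third is the nonvanishing of a determinant in the quadratic monomials of the six vectors $y-x_i$. This polynomial in $y$ is not zero. Indeed, any three of the five vectors $x_6-x_j$ are independent, so they lie on a unique quadric cone. Take $y=x_6+tv$, with $v$ off that cone and $t\neq0$ small.
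\end{proof}

By (\ref{transport}),
\begin{equation}\label{A}
\theta_i\cdot\nabla u_i-2/d_i\ \text{ does not depend on } i .
\end{equation}
At a good point $y_0$ where (\ref{chart}) holds, it holds to infinite order. Applying (\ref{transport}) in the second scene, we find that, to infinite order at $y_0$,
\begin{equation}\label{B}
\big((D\phi)^{-1}\,\theta_i'\circ\phi\big)\cdot\nabla(u_i+a)-\frac{2}{d_i'\circ\phi}
\end{equation}
equals $\alpha'\circ\phi$ and so does not depend on $i$. We regard each of (\ref{A}) and (\ref{B}) as $n-1$ equations. Together they are $2n-2$ equations in the $n+N+1$ unknowns $(u,a,\phi)$. These two numbers agree when $n=N+3$.

\section{The main result}\label{smain}
\subsection{$N+3$ sensors suffice}
A nondegenerate square system has too few solutions to accommodate a generic medium. We show that (\ref{A})--(\ref{B}) can degenerate only when $\phi$ is a similarity. We write $\trdeg$ for transcendence degree.

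Let $f=(f_1,\dots,f_m)$ be smooth near $y_0$. Consider finitely many equations $E_l(y,f,\nabla f)=0$. Call them \emph{algebraic} if each $E_l$ is built from its arguments and real constants by finitely many field operations and square roots, with no denominator or radicand vanishing at the point in question. Their \emph{symbol} at $y_0$ is the matrix
\[
\sigma(\xi)_{lj}=\sum_{e=1}^N\xi_e\,\frac{\partial E_l}{\partial(\partial_ef_j)},\qquad \xi\in\mR^N .
\]

\begin{lemma}\label{count}
Suppose the numbers $\partial^\beta\alpha(y_0)$ are algebraically independent over $\mQ$. Let $f$ include $u_1$ and satisfy an algebraic system to infinite order at $y_0$. Then $\sigma(\xi)$ has a nonzero kernel for every $\xi$.
\end{lemma}
\begin{proof}
Otherwise $\sigma(\xi)$ is injective for some rational $\xi$. After a rational linear change of coordinates, $\xi$ is the first coordinate vector. Write $\sigma(\xi)=\sum_e\xi_e\sigma_e$, so that $\sigma_1$ is injective.

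For $r\ge1$, let $\mF_r$ be the field generated by $y_0$, $x_1$, $d_1(y_0)$, the constants and the values of the square roots in the system, and all $\partial^\beta f(y_0)$ with $|\beta|\le r$. The values of all partial derivatives of the $E_l$ lie in $\mF_1$. Apply $\partial^\beta$ to the system, where $|\beta|=r-1\ge1$. This shows that the entries of
\[
\sigma_1\,\partial_1\partial^\beta f(y_0)+\sum_{e>1}\sigma_e\,\partial_e\partial^\beta f(y_0)
\]
lie in $\mF_{r-1}$. By induction on $\beta_1$, the field $\mF_r$ is generated over $\mF_{r-1}$ by those derivatives of order $r$ that do not involve $\partial_1$. There are at most $m(r+1)^{N-2}$ of them. Hence $\trdeg\mF_r=O(r^{N-1})$.

By (\ref{transport}), however, $\mF_r$ contains all $\binom{r-1+N}{N}$ derivatives of $\alpha$ of order less than $r$. This is a contradiction for large $r$.
\end{proof}

For the rest of this subsection, Assumptions \ref{apos} and \ref{agen} hold. Call $y_0$ \emph{regular} if it is good, satisfies (D), and the $\partial^\beta\alpha(y_0)$ are algebraically independent. Call it a \emph{regular match} in a chart if, in addition, (\ref{chart}) holds at $y_0$ and $z_0=\phi(y_0)$ lies on no line through two of the $x_i'$. In each chart, almost every point satisfying (\ref{chart}) is a regular match.

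Evaluating at $y_0$ and $z_0$, put $p_i=\nabla u_i$, $L=(D\phi)^{-1}$, and
\begin{gather*}
\mathcal H_i=\{p\in\mR^N:\theta_i\cdot p=\alpha+2/d_i\},\\
W=\{(b+V\cdot p_i)_{i}:\ b\in\mR,\ V\in\mR^N\}\subset\mR^n,\\
X_i(\xi)=\theta_i\cdot\xi,\qquad Y_i(\xi)=(L\theta_i')\cdot\xi .
\end{gather*}
Thus $p_i\in\mathcal H_i$. No two $X_i$ are proportional, and no two $Y_i$ are. For $\omega\in\mR^n$ define
\begin{equation}\label{PQ}
P_\omega=\sum_i\omega_i\prod_{j\ne i}X_j,\qquad Q_\omega=\sum_i\omega_i\prod_{j\ne i}Y_j .
\end{equation}
Restriction to $X_i=0$ or $Y_i=0$ shows that these polynomials are nonzero when $\omega\ne0$.

Let $\Bbbk_0$ be the field generated by the coordinates of $y_0$ and the $x_i$, and by the $d_i$. At a regular match we also adjoin $z_0$, the $x_i'$ and the $d_i'$. Put $\Bbbk=\Bbbk_0(\alpha(y_0))$.

\begin{lemma}\label{free}
At a regular point, and at a regular match:

(a) every polynomial over $\Bbbk$ that vanishes at $(p_1,\dots,p_n)$ vanishes on $\mathcal H_1\times\dots\times\mathcal H_n$;

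(b) any $N+1$ of the $p_i$ are affinely independent.

At a regular match, moreover,
\begin{equation}\label{cross}
P_\omega Q_{\tilde\omega}=P_{\tilde\omega}Q_\omega\quad\text{for all }\omega,\tilde\omega\in W^\perp .
\end{equation}
\end{lemma}
\begin{proof}
\emph{One scene.} If no $X_i(\xi)$ is zero, every nonzero kernel vector of the symbol of (\ref{A}) has the form
\begin{equation}\label{kernel}
v_i=\kappa/X_i(\xi),\qquad \kappa\ne0 .
\end{equation}
By (D), the entries $p_{ie}$, $e\ge2$, are coordinates on $\mathcal H_i$. For (a) it suffices to show that they and $\alpha(y_0)$ are algebraically independent over $\Bbbk_0$.

Suppose $G$ is a nonzero relation of least degree, and clear denominators in its coefficients. Replace each number by the function of which it is the value, writing $\alpha$ as $\theta_1\cdot\nabla u_1-2/d_1$. The resulting member of $\mathcal R$ vanishes at $y_0$, so it is flat. Adjoin this equation to the system. Lemma \ref{count} and (\ref{kernel}) give, for an open dense set of $\xi$,
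\[
G_0+\sum_i\frac{\sum_{e\ge2}G_{ie}\xi_e}{X_i(\xi)}=0 .
\]
Here $G_0,G_{ie}$ are the values of the partial derivatives of $G$. Multiply by $X_i$ and restrict to $X_i=0$, where $\xi_2,\dots,\xi_N$ are coordinates. This gives $G_{ie}=0$, and then $G_0=0$. Some partial derivative of $G$ is thus a nonzero relation of lower degree, a contradiction.

By (a), statement (b) follows if any $N+1$ of the hyperplanes, say $\mathcal H_1,\dots,\mathcal H_{N+1}$, contain affinely independent points, one in each. Choose the first point in $\mathcal H_1\setminus\mathcal H_{N+1}$, and each later point outside the affine span of its predecessors. This is possible because that span is a hyperplane only at the last step, when it differs from $\mathcal H_{N+1}$.

\emph{Two scenes.} Statement (b) is unchanged. Write a kernel vector of the symbol of (\ref{A})--(\ref{B}), in the unknowns $(u,a,\phi)$, as $(v,b,L^{-1}V)$. The kernel equations say that, for some $\kappa,\kappa'$ and all $i$,
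\begin{equation}\label{symbol}
\begin{aligned}
X_i(\xi)\,v_i&=\kappa,\\
Y_i(\xi)\,\big(v_i+b-V\cdot\nabla a-V\cdot p_i\big)&=\kappa' .
\end{aligned}
\end{equation}
Since $Q_\omega\ne0$ for $0\neq\omega\in W^\perp$, there is an open dense set of $\xi$ on which no $X_i$ or $Y_i$ vanishes and $(1/Y_i(\xi))_i\notin W$. For such $\xi$, the equality $\kappa=0$ forces $v=0$, then $\kappa'=0$, and then $V=0$ and $b=0$ by (b). So every nonzero kernel vector again obeys (\ref{kernel}). The proof of (a) now applies to the larger field, since the adjoined equation contains no derivative of $\phi$ or $a$.

Finally, Lemma \ref{count} supplies a solution of (\ref{symbol}) with $\kappa\ne0$. It satisfies $\kappa\sum_i\omega_i/X_i=\kappa'\sum_i\omega_i/Y_i$ for all $\omega\in W^\perp$. Eliminating $\kappa,\kappa'$ gives (\ref{cross}).
\end{proof}

\begin{lemma}\label{pencil}
At a regular match there is $t\ne0$ such that $Y_i=tX_i$ for all $i$.
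\end{lemma}
\begin{proof}
By Lemma \ref{free}(b), $W^\perp$ is a plane, and each of its nonzero vectors has at most one zero entry. We will show that the $P_\omega$, $\omega\in W^\perp$, have no common factor. Then (\ref{cross}) and equality of degrees give a constant $c\ne0$ with
\begin{equation}\label{prop}
Q_\omega=cP_\omega\quad\text{for all }\omega\in W^\perp .
\end{equation}
It then suffices to prove $Y_i=t_iX_i$ for some numbers $t_i$. Indeed, (\ref{prop}) for an $\omega$ with no zero entry gives $\prod_{j\ne i}t_j=c$ for every $i$, so the $t_i$ are equal.

\smallskip
\emph{The case $N=3$.} The six lines $X_i=0$ in the complex projective plane have no triple point. Let $o_{ij}$ be the intersection of lines $i$ and $j$. For each $m$ choose a nonzero $\omega\in W^\perp$ with $\omega_m=0$. Then $P_\omega=X_mC_m$ for a quartic $C_m$. On line $i\ne m$,
\[
C_m=\omega_i\prod_{j\ne i,m}X_j,\qquad \omega_i\ne0 .
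\]
So the zeros of $C_m$ on that line are exactly the $o_{ij}$ with $j\ne i,m$.

Suppose the $P_\omega$ have a common irreducible factor. It is not proportional to any $X_m$, since some $\omega\in W^\perp$ has $\omega_m\ne0$. Hence it divides every $C_m$. It has a zero on line 1, which must be some $o_{1j}$. But $C_j(o_{1j})\ne0$. This contradiction proves (\ref{prop}).

Next, $C_m$ has no linear factor. The line of such a factor would meet each line $i\ne m$ in exactly one point, of the form $o_{ij}$ with $j\ne m$. This would split five indices into pairs. Since $\omega_m=0$, the form $Y_m$ divides $Q_\omega=cX_mC_m$. It is therefore proportional to $X_m$.

\smallskip
\emph{The case $N=2$.} Let $\xi_i$ be the unit vector obtained by turning $\theta_i$ counterclockwise through a right angle, so that $X_i(\xi_i)=0$. Let $\eta_i\neq0$ be a zero of $Y_i$. The products $\Pi_i=\prod_{j\ne i}X_j$ are a basis of the binary quartics, with dual basis
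\[
\varepsilon_i(P)=P(\xi_i)/\Pi_i(\xi_i).
\]
Define $\varepsilon_i'$ in the same way from the $Y_j$ and $\eta_i$. Put $\ell=\sum_i\varepsilon_i$. The plane $\Lambda=\{P_\omega:\omega\in W^\perp\}$ lies in $\ker\ell$.

For a functional $\mu$ on quartics, let $\Delta(\mu)$ be the determinant of the bilinear form $(q,r)\mapsto\mu(qr)$ on binary quadratics. This is a cubic form in $\mu$. It vanishes on every combination of two evaluations.

\emph{Step 1: $\Delta(\ell)\ne0$.} Suppose $\ell(qr)=0$ for all $r$. Then $(q(\xi_i)/\Pi_i(\xi_i))_i$ is a linear relation among the five evaluations at the $\xi_i$ on quadratics. Such relations form a plane. Lagrange interpolation gives $\sum_ig(\xi_i)/\Pi_i(\xi_i)=0$ for every cubic form $g$. So that plane consists of the vectors $(h(\xi_i)/\Pi_i(\xi_i))_i$ with $h$ a linear form. Hence some $q-h$ vanishes at five distinct points of the unit circle, and is a constant multiple of $\|\xi\|^2-1$. It also vanishes at the origin, so $q=0$.

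\emph{Step 2: the coordinates of $\Lambda$ in the Grassmannian have transcendence degree 4 over $\Bbbk$.} Write $p_i=\sum_{j\le3}b_{ij}p_j$ with $\sum_jb_{ij}=1$. The coordinates of $\Lambda$ generate the field $\Bbbk(b_{ij})$, which has four generators. Over this field, the conditions $p_i\in\mathcal H_i$ are five linear equations in the six entries of $p_1,p_2,p_3$. They are independent exactly when the five tensors $\theta_i\otimes(1,p_i)$ are.

By Lemma \ref{free}(a), it is enough to verify this independence somewhere on $\prod_i\mathcal H_i$. Send the first three points to infinity along their lines. After scaling, their tensors tend to $\theta_i\otimes(0,\xi_i)$, $i\le3$. These are independent because the three directions differ. The other two tensors are independent modulo these, because $\theta_4,\theta_5$ are independent.

Thus the $p_i$ have transcendence degree at most 1 over $\Bbbk(b_{ij})$. They have transcendence degree 5 over $\Bbbk$ by Lemma \ref{free}(a), which proves the claim.

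\emph{Step 3: there is no common factor.} Suppose all members of $\Lambda$ vanish at a point $\zeta$ of the complex projective line. By Step 1, $\ell$ is not a multiple of an evaluation. So $\Lambda$ lies in a three-dimensional space defined over $\Bbbk(\zeta)$. Planes in that space depend on two parameters. The transcendence degree in Step 2 would be at most $1+2$, a contradiction. Hence (\ref{prop}) holds.

\emph{Step 4: the directions agree.} By (\ref{prop}), the functionals $\delta_i=\varepsilon_i-c\varepsilon_i'$ vanish on $\Lambda$. Let $K\supset\Lambda$ be the common kernel of $\ell,\delta_1,\dots,\delta_5$. Let $T\le3$ be the transcendence degree over $\Bbbk$ of the ratios of the entries of $L$.

Rescaling $L$, with the corresponding change of $c$, leaves each $c\varepsilon_i'$ unchanged. Also, $c$ is an eigenvalue of the linear map $P_\omega\mapsto Q_\omega$, $\omega\in\mR^5$. So $K$ is defined over a field of transcendence degree $T$ over $\Bbbk$. Counting planes in $K$, Step 2 gives
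\begin{equation}\label{dim}
4\le T+2(\dim K-2).
\end{equation}
Therefore $\dim K\ge3$, and $\ell,\delta_1,\dots,\delta_5$ span a space of dimension at most 2. By Step 1, $\Delta$ vanishes on at most three lines of that space. Each $\delta_i$ satisfies $\Delta(\delta_i)=0$.

Call $i$ \emph{displaced} if $\eta_i$ is not parallel to $\xi_i$. Then $\delta_i\ne0$. Suppose two displaced indices $i,j$ had proportional $\delta_i,\delta_j$. Evaluations at up to five distinct projective points are independent on quartics, so $\eta_i$ would be parallel to $\xi_j$. Then $\delta_i$ would be $\varepsilon_i$ plus a multiple of $\varepsilon_j$. A nonzero $\omega\in W^\perp$ with $\omega_j=0$ would also have $\omega_i=0$, which is impossible.

Hence at most three indices are displaced. For at least two indices, $L\theta_i'$ is parallel to $\theta_i$. These are two independent homogeneous linear conditions on $L$ over $\Bbbk$, so $T\le1$. Now (\ref{dim}) gives $\dim K=4$, and each $\delta_i$ is a multiple of $\ell$. Since $\Delta(\delta_i)=0\ne\Delta(\ell)$, every $\delta_i$ is zero. No index is displaced, as required.
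\end{proof}

\begin{theorem}\label{main}
Let a scene obey Assumptions \ref{apos} and \ref{agen}, and let a second scene be arbitrary. For almost every $y\in\Omega$, the following holds. If $y$ matches $z\in\Omega'$, then there is a similarity $S$, of some ratio $\rho$, such that
\[
Sx_i=x_i'\ \text{ for all }i,\qquad z=Sy,\qquad \alpha'(z)=\alpha(y)/\rho,
\]
and $\nabla(u_i'\circ S)(y)=\nabla u_i(y)$ for all $i$.

Further, $S$ does not depend on $y$ or $z$. It is the identity if $x_i'=x_i$ for $N+1$ of the sensors.
\end{theorem}
\begin{proof}
By Lemma \ref{free}(b), Lemma \ref{charts} applies. There are countably many charts, so it suffices to treat a regular match $y_0$. Define $\rho=(\theta_1'\circ\phi)\cdot D\phi\,\theta_1\in\mathcal R$. By Lemma \ref{pencil}, $\rho(y_0)\ne0$ and
\begin{equation}\label{rays}
D\phi\,\theta_i=\rho\;\theta_i'\circ\phi,\qquad i=1,\dots,n,
\end{equation}
at $y_0$. Since $y_0$ is good, (\ref{rays}) is an identity of Taylor series. We compute with these series.

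The quadratic form $\|D\phi\,v\|^2-\rho^2\|v\|^2$ vanishes at every $v=\theta_i$. By (D) it is zero, so $\phi$ is conformal. Differentiating $D\phi^\top D\phi=\rho^2I$ gives the usual formula
\[
D^2\phi(v,v)=D\phi\,\big(2(\gamma\cdot v)v-\|v\|^2\gamma\big),\qquad\gamma=\nabla\rho/\rho .
\]
Now differentiate (\ref{rays}) along $\theta_i$. The fields $\theta_i$ and $\theta_i'$ are constant along their own rays, so
\[
D^2\phi(\theta_i,\theta_i)=(\gamma\cdot\theta_i)\,D\phi\,\theta_i .
\]
Comparison gives $\gamma=(\gamma\cdot\theta_i)\theta_i$ for every $i$. Hence $\gamma=0$ and $D^2\phi=0$. Thus $\phi$ has the Taylor series of a similarity $S$ of ratio $|\rho|$.

Let $\theta_i'',d_i''$ be the direction and distance from $x_i''=S^{-1}x_i'$. Equation (\ref{rays}) becomes $\theta_i=\operatorname{sign}(\rho)\,\theta_i''$. Taking divergences gives $1/d_i=\operatorname{sign}(\rho)/d_i''$. So $\rho>0$, $d_i=d_i''$ and $x_i''=x_i$.

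Since (\ref{B}) equals $\alpha'\circ\phi$, and $d_i'\circ\phi=\rho d_i$, equation (\ref{transport}) gives at $y_0$
\begin{equation}\label{last}
\theta_i\cdot\nabla a=\rho\,\alpha'(z_0)-\alpha(y_0)\quad\text{for all }i .
\end{equation}
Call the right side $c_0$. By (D), the quadratic form $(\nabla a\cdot v)^2-c_0^2\|v\|^2$ is zero. As $N\ge2$, this forces $c_0=0$ and $\nabla a=0$. The assertions on $\alpha'$ and $u_i'$ follow. Finally, a similarity is determined by its values at $N+1$ affinely independent points.
\end{proof}

\begin{remark}
Suppose $\Omega$ is connected, almost all of its points have matches, and $S\Omega\subset\Omega'$. By continuity, the functions $u_i'\circ S-u_i$ then equal one constant. So the data also determine the source intensities and the entire calibration map $y\mapsto(e^{-u_i(y)})_i$, up to one common factor.
\end{remark}

\subsection{$N+2$ sensors do not suffice}
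The next theorem gives the observer every advantage: the sensors are identical, isotropic and at known positions.

\begin{theorem}\label{lower}
Let $n=N+2$ and $g_i=1$ in (\ref{model}). Let $\alpha$ be positive and analytic on an open convex set containing the sensors and a point $y_0$. Suppose $y_0$ lies on no line through two sensors, and the $\nabla u_i(y_0)$ affinely span $\mR^N$.

Then there are a smooth medium $\alpha'>0$, a ball $B$ about $y_0$, and a diffeomorphism $\psi$ from $B$ onto a neighborhood of $y_0$, with the following property. With the same sensors and $g_i'=1$, the point $\psi(z)$ in the medium $\alpha$ matches $z$ in the medium $\alpha'$, and $\psi(z)\ne z$, for every $z\in B$.
\end{theorem}
\begin{proof}
We seek $\psi$ and $a$ such that the functions $v_i=u_i\circ\psi+a$ make
\[
\nu=\theta_i\cdot\nabla v_i-2/d_i
\]
independent of $i$. These are $N+1$ analytic quasilinear equations in $N+1$ unknowns. They are solved by $(\psi,a)=(\mathrm{id},0)$.

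At this solution, $(V,b)$ is in the kernel of the symbol when $X_i(\xi)(b+V\cdot p_i)$ is independent of $i$. Since $W\ne\mR^n$ and $P_\omega\neq0$ for $\omega\ne0$, we may choose $\xi$ with all $X_i(\xi)\ne0$ and $(1/X_i(\xi))_i\notin W$. The kernel is then zero, because the $p_i$ affinely span.

Fix a unit vector $e$. Prescribe $\psi=z+\epsilon e$ and $a=0$ on the hyperplane $\xi\cdot(z-y_0)=0$. The Cauchy--Kovalevskaya theorem, with $\epsilon$ as an extra variable, gives a unique analytic solution near $(y_0,0)$. It equals $(\mathrm{id},0)$ at $\epsilon=0$. Thus $\psi=z+\epsilon E(z,\epsilon)$ with $E(y_0,0)=e$. Fix a small ball $B$ about $y_0$, and let $2B,3B$ be its concentric dilates. For small $\epsilon\ne0$, the map $\psi$ is a diffeomorphism on $3B$ without fixed points, and $y_0\in\psi(B)$.

It remains to realize the $v_i$ by a medium. Let $\chi$ be a cutoff that equals 1 on $2B$ and is supported in $3B$. Put $\tilde\alpha=\alpha+\chi(\nu-\alpha)$, and define $\tilde u_i$ from $\tilde\alpha$ by (\ref{model}). On $2B$, the difference $v_i-\tilde u_i$ is constant along rays from $x_i$. Using a cutoff on the sphere, we obtain a smooth function $c_i=O(\epsilon)$ with $v_i-\tilde u_i=c_i(\theta_i)$ on $B$.

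As $B$ is small, there is $r>0$ such that the ball of radius $r$ about each $x_i$ lies in the convex set, misses $3B$, and misses all segments from the other sensors to $B$. Take a smooth $\chi_1$ supported in $(0,r)$ with integral 1, and put
\[
\alpha'=\tilde\alpha+\sum_i\chi_1(d_i)\,c_i(\theta_i).
\]
Then $u_i'=v_i$ on $B$. Also $\alpha'-\alpha$ is $O(\epsilon)$ and is supported in a fixed compact set. So $\alpha'>0$ for small $\epsilon$.
\end{proof}

\begin{remark}
For a generic analytic medium and sensors in general position, almost every $y_0$ meets the hypotheses. To see this, add one sensor and apply Lemma \ref{free}(b). So Theorem \ref{main} is false with $N+2$ or fewer sensors, and the answer to Problem \ref{prob} for generic media is $N+3$.
\end{remark}

\subsection{Arbitrary media}
We now drop Assumption \ref{agen}. Instead, the $nN$ coordinates of the sensors are taken to be algebraically independent over $\mQ$. This holds for almost every placement. The idea is to treat the sensor position $x$ as a variable, and to show that an ambiguity confines all sensors to a hypersurface with boundedly many parameters. Vector fields below differentiate in $y$ only.

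\begin{lemma}\label{bracket}
Let $y_0$ be good, with $\alpha(y_0)\ne0$, and let its coordinates and those of the sensors be algebraically independent. Let the vector field $Z_0(y,x)$ and the function $G(y,x)$ be affine in $x$ with coefficients in $\mathcal R$, and let $Z_0(y_0,y_0)\ne0$. Put
\[
F_0=G\quad\text{or}\quad F_0=G+\nu(y)\,\|\phi(y)-x\|,
\]
where $\nu$ and the components of $\phi$ lie in $\mathcal R$ and $\phi(y_0)\ne y_0$.

Suppose $Z_0u_i-F_0$, taken at $x=x_i$, is flat at $y_0$ for every $i$. Let $\mF$ be generated over $\mQ(y_0)$ by the derivatives at $y_0$, of orders $0$ to $N-1$, of $\alpha$, of the coefficients of $Z_0$ and $G$, and of $\nu,\phi$ if present. Then $\trdeg(\mF/\mQ(y_0))\ge n$.
\end{lemma}
\begin{proof}
Write $d=\|y-x\|$ and $d'=\|\phi(y)-x\|$. Put $Z_1=y-x$ and $F_1=\alpha d+2$. For $1\le j<N$, put
\[
Z_{j+1}=[Z_0,Z_j],\qquad F_{j+1}=Z_0F_j-Z_jF_0 .
\]
By (\ref{transport}) and induction,
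\begin{equation}\label{rows}
Z_ju_i=F_j\ \text{ at }x=x_i,\text{ to infinite order at }y_0 .
\end{equation}

Pass to the ring $\mathcal O=\mR[[y-y_0,\,x-y_0]]$, with fraction field $\mK$. This is a unique factorization domain containing the series of $F_0$. The element $d^2$ is prime in it, being an irreducible real quadratic form. So $\mK(d)=\mK\oplus d\,\mK$. For $j\geq1$, the component of $F_j$ in $d\,\mK$ is $Z_0^{\,j-1}(\alpha d)$.

Let $m\le N-1$ be least such that $Z_{m+1}=\sum_{j=0}^mc_jZ_j$ with $c_j\in\mK$. We claim that $F_{m+1}-\sum_jc_jF_j$ has a nonzero component in $d\,\mK$. Otherwise $f=\alpha d$ solves
\begin{equation}\label{ode}
Z_0^{\,m}f=\sum_{j=1}^mc_jZ_0^{\,j-1}f .
\end{equation}
For $m=0$ this says $\alpha d=0$, which is false. Let $m\ge1$. Since $Z_0$ has a nonzero constant term, it has formal first integrals $h_1,\dots,h_{N-1}\in\mathcal O$ with independent $y$-gradients. Put $f_l=Z_1h_l$. Then $Z_jh_l=Z_0^{\,j-1}f_l$, so every $f_l$ solves (\ref{ode}).

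The fields $Z_1,\dots,Z_m$ are independent modulo $Z_0$. Hence the matrix $(Z_jh_l)_{1\le j\le m}$ has rank $m$, and we may suppose that $f_1,\dots,f_m$ have a nonzero Wronskian with respect to $Z_0$. Define $\gamma_l\in d\,\mK$ by
\[
Z_0^{\,j-1}(\alpha d)=\sum_{l=1}^m\gamma_l\,Z_0^{\,j-1}f_l,\qquad j=1,\dots,m .
\]
Differentiating and using (\ref{ode}) gives $Z_0\gamma_l=0$. Some $\gamma_l$ is nonzero, and its square is an element of $\mK$ with odd order at the prime $d^2$. The equation $Z_0(\gamma_l^2)=0$ then forces $d^2$ to divide $Z_0(d^2)=2Z_0\cdot(y-x)$. But this series has a nonzero linear term. The claim is proved.

Form the matrix with rows $(Z_j,F_j)$, $0\le j\le m+1$. Border a nonzero maximal minor of $Z_0,\dots,Z_m$ by the last row and the last column, and call the resulting minor $\Psi$. After multiplication by even powers of $d$ and $d'$, it takes the form
\[
R_0+R_1d+R_2d' ,
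\]
where the $R_l$ are polynomials in $x$ with coefficients in $\mathcal R$. The last term is absent if $F_0=G$. By the claim, some coefficient of $R_1$ is not flat. As $y_0$ is good, that coefficient is nonzero at $y_0$.

Any minor of order $m+2$ that avoids the last column is a polynomial in $x$ with flat coefficients. So (\ref{rows}) gives $\Psi(y_0,x_i)=0$ for every $i$. Hence every sensor is a zero of the polynomial
\[
\prod_{\pm,\pm}\big(R_0\pm R_1d\pm R_2d'\big)\big|_{y=y_0}\in\mF[x].
\]
This polynomial is nonzero. Indeed, at $y=y_0$ the squares $d^2,d'^2$ are nonproportional irreducible polynomials, so $1,d,d'$ are linearly independent over $\mR(x)$. Each $x_i$ therefore has transcendence degree at most $N-1$ over $\mF$. This gives $nN\le\trdeg(\mF/\mQ(y_0))+n(N-1)$.
\end{proof}

\begin{theorem}\label{all}
Let $n\ge24$ if $N=2$, and $n\ge100$ if $N=3$. Let the sensor coordinates be algebraically independent over $\mQ$. Take any two scenes with these sensor positions, with $\alpha>0$ in the first. Then for almost every $y\in\Omega$, any match $z$ of $y$ satisfies $z=y$ and $\alpha'(y)=\alpha(y)$.
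\end{theorem}
\begin{proof}
Almost every $y_0$ is good and has coordinates algebraically independent over those of the sensors. Fix such a point, and put $C=\binom{2N}{N}$. A function has $C$ derivatives of order at most $N$, and $C/2$ of order at most $N-1$. Our hypothesis is $n\ge(N+2)C$.

Suppose the matrix with rows $(1,\nabla u_i)$ has rank $r\le N$ at $y_0$. Its minors of order $r+1$ are then flat. Cramer's rule gives $(b,V)$, with entries in $\mathcal R$ and nonzero at $y_0$, such that every $b+V\cdot\nabla u_i$ is flat. Necessarily $V(y_0)\ne0$. Lemma \ref{bracket}, with $Z_0=V$ and $F_0=-b$, gives $n\le(N+2)C/2$, a contradiction. So Lemma \ref{charts} applies.

Now let $y_0$ also be good in a chart where (\ref{chart}) holds, and suppose $\phi(y_0)\ne y_0$. Since (\ref{B}) equals $\alpha'\circ\phi$, Lemma \ref{bracket} applies with
\begin{align*}
Z_0&=(D\phi)^{-1}(\phi-x),\\
F_0&=2-Z_0a+(\alpha'\circ\phi)\,\|\phi-x\| .
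\end{align*}
The field $\mF$ lies in the field generated by $y_0$, by $NC$ derivatives of $\phi$, by $C-1$ derivatives of $a$, and by $C/2$ derivatives each of $\alpha$ and $\alpha'\circ\phi$. Hence $n\le(N+2)C-1$, again a contradiction.

Thus $\phi(y_0)=y_0$, and $\phi-\mathrm{id}$ is flat. Equation (\ref{last}) follows with $\rho=1$. Condition (D) holds almost everywhere for the first $N+3$ sensors, and gives $\alpha'(y_0)=\alpha(y_0)$ as before.
\end{proof}

\subsection{Poisson counts}
Let the sensor positions be known, and let $\Theta\subset\Omega$ be compact. Let $\mathcal C$ be a family of scenes with these sensors, whose source regions contain $\Theta$. Suppose $\mathcal C$ contains the true scene, and the restrictions $(u_1,\dots,u_n)|_\Theta$ of its members form a compact set in the uniform norm. For example, $\mathcal C$ may be defined by a bound on each derivative in a fixed neighborhood of $\Theta$.

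Let the $y_j$ be drawn independently from an unknown density on $\Theta$. Let the $A_j$ be arbitrary numbers in a compact interval $I\subset(0,\infty)$.

\begin{theorem}\label{ml}
Suppose the true scene meets the hypotheses of Theorem \ref{main} or of Theorem \ref{all}. Let $(\hat u,\hat y_j,\hat A_j)$ maximize (\ref{profit}) over $\mathcal C\times\Theta^M\times I^M$. Then, as $M\to\infty$ and $\tau\to\infty$ at any relative rate,
\[
\frac1M\sum_{j=1}^M\|\hat y_j-y_j\|\to0\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
The function $H(r,\lambda)=r\log(r/\lambda)-r+\lambda$ obeys
\[
(\sqrt r-\sqrt\lambda)^2\le H(r,\lambda)\le(r-\lambda)^2/\lambda .
\]
Put $r_{ij}=s_{ij}/\tau$. Then $\mathbb E\,H(r_{ij},\lambda_{ij})\le1/\tau$. The fitted rates $\hat\lambda_{ij}$ minimize $\sum H(r_{ij},\cdot)$ over all candidates. Hence
\begin{equation}\label{fit}
\mathbb E\,\frac1M\sum_{i,j}\Big(\sqrt{\hat\lambda_{ij}}-\sqrt{\lambda_{ij}}\Big)^2\le\frac{4n}{\tau}.
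\end{equation}
Every sequence $(M,\tau)\to(\infty,\infty)$ therefore has a subsequence along which, almost surely, the average in (\ref{fit}) tends to zero and the empirical law of the $y_j$ tends to their common law. Fix such an outcome.

By compactness, any further subsequence has one along which $\hat u$ converges uniformly to a scene in $\mathcal C$, and the empirical law of $(y_j,A_j,\hat y_j,\hat A_j)$ converges to a measure $\pi$. The limit of the average in (\ref{fit}) is zero. So $y$ matches $\hat y$ in the limit scene, $\pi$-almost surely. The first marginal of $\pi$ has a density, so Theorem \ref{main} or \ref{all} gives $\hat y=y$, $\pi$-almost surely. The mean error thus tends to $\int\|\hat y-y\|\,d\pi=0$. Convergence in probability follows.
\end{proof}

\section{Examples}\label{sex}
\emph{Random media.} Let $\alpha$ be a smooth random field such that, at each point, every finite set of its derivatives has a joint density. A nonzero polynomial in these derivatives vanishes at a given point with probability zero. By Fubini's theorem, $\alpha$ is almost surely generic.

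One such field is $\alpha_0+\epsilon\sum_\beta c_\beta y^\beta/\beta!$, where $\alpha_0$ is any smooth medium, $\epsilon>0$, and the $c_\beta$ are independent and uniform on $[-1,1]$. Given the $c_\beta$ with $|\beta|>r$, its derivatives of order at most $r$ are an invertible affine function of the remaining $c_\beta$. So generic media are dense in $C^\infty(\Omega)$, and analytic ones exist.

They are also residual. Fix a nonzero polynomial, a compact subset of $\Omega$, and an integer $l\geq1$. The media for which that polynomial vanishes on a part of that subset of volume less than $1/l$ form an open set. This set contains all generic media, and the generic media are a countable intersection of such sets.

\emph{Vacuum.} Neither uniqueness theorem can do without a hypothesis on $\alpha$. Let $T$ be any invertible affine map. For each $i$, choose a nonconstant affine function $l_i$ that vanishes at $x_i$ and at $T^{-1}x_i$. Let $\Omega$ be a ball on which no $l_i$ vanishes. Put $u_i=2\log|l_i|$ on $\Omega$ and $u_i'=u_i\circ T^{-1}$ on $T\Omega$. Both families obey (\ref{transport}) with the same sensor positions and zero attenuation. Yet every $y$ matches $Ty$, however many sensors there are.

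\section{Conclusion}\label{scon}
Radiation sources can be localized without knowledge of their intensities, of the medium or of the sensors. For a generic medium, the least number of sensors that works on every source region is $N+3$: five in the plane and six in space. A fixed number of sensors at known positions handles all positive smooth media. With known sensor positions, maximum likelihood localization is consistent in both cases.

The numbers 24 and 100 are only upper bounds, and the ambiguity with $N+2$ sensors is constructed on small regions. We have not proved a rate of convergence, nor that gradient ascent reaches a global maximizer of (\ref{profit}).

\end{document}
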